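\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\qb}{\overline{q}}

\begin{document}
\title{An Explicit Delay-Optimal Threshold for a Wireless-Powered Relay with I.I.D.\ Energy Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a relay that helps a saturated source and must choose in every slot between harvesting energy and decoding a packet. Its battery holds $N$ energy units, and a transmission costs $K$ units. Moradian, Ashtiani and Zhang found the delay-optimal policy when at most one unit is harvested per slot, and conjectured a randomized threshold structure for harvests of at most $K$ units and $N\ge 2K$. We prove this conjecture and solve the problem for every i.i.d.\ integer-valued harvest process and every $N\ge K$. Among all causal policies, it is optimal to decode exactly when the data buffer is empty and an explicit monotone index of the battery level is at most one. The proof rests on a self-duality of the battery process. For harvests of at most $K$ units and $N\ge2K$, we also determine the whole delay-throughput tradeoff, and we give a necessary and sufficient condition for one policy to optimize both metrics. For bounded harvests that can exceed $K$, under drift and non-degeneracy conditions, the optimal threshold leaves the top of the battery and equals $cN+O(1)$ for an explicit $c\in(0,1)$.
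\end{abstract}

\section{Introduction}
\subsection{Background and contributions}
\IEEEPARstart{A}{relay} powered by radio waves can improve a weak link without an energy supply of its own. Under time switching, it uses each incoming signal either for energy harvesting (EH) or for data decoding (DD). A relay that decodes too early may run out of energy while it holds a packet. A relay that waits too long loses energy to battery overflow and forwards fewer packets. A delay-optimal policy has to balance these two losses.

Moradian, Ashtiani and Zhang \cite{maz} formulated this problem for a relay with a data buffer and a battery of $N$ units. A transmission costs $K$ units, and at most $b$ units are harvested per slot. Assuming $b\le K$ and $N\ge 2K$, they found the maximum throughput. For $b=1$, they showed that when cooperation helps, delay is minimized by decoding only with an empty data buffer and a full battery \cite[Prop.~3]{maz}. For $b>1$, they conjectured that an optimal policy holds at most one packet and uses an energy threshold in $\{N-b+1,\dots,N\}$, with randomization at the threshold \cite[Conj.~1]{maz}. The threshold and the randomization were left to a numerical search.\footnote{Statements and numbering refer to the arXiv version of \cite{maz}. The abstract of the journal version describes the threshold structure in essentially the same terms as that of the preprint. We have not consulted the full journal text.}

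Our contributions, all for i.i.d.\ integer-valued harvests, are the following.
\begin{itemize}
\item For every harvest distribution, bounded or not, and every $N\ge K$, we give an explicit deterministic threshold policy that minimizes delay among all causal policies (Theorem~\ref{th:main}). This proves the conjecture. It also shows that neither randomization nor the assumptions $b\le K$ and $N\ge2K$ are needed for the threshold structure.
\item For $b\le K$ and $N\ge2K$, we find the minimum delay at every feasible throughput (Proposition~\ref{pr:front}). In the same regime, we determine exactly when one policy is both delay-optimal and throughput-optimal, a coincidence observed numerically in \cite{maz} (Proposition~\ref{pr:both}).
\item We show that two features of that regime can fail when $K<b<\infty$. Threshold policies can miss the maximum throughput (Proposition~\ref{pr:fail}). Under drift and non-degeneracy conditions, the optimal threshold is asymptotic to an explicit fraction of $N$ smaller than one (Proposition~\ref{pr:frac}).
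\end{itemize}

\subsection{Related works}
The closest work is \cite{maz}, from which we take the model, the delay metric, the family of threshold policies and the value of the maximum throughput. Structural results are also known for several neighboring models. In \cite{liu}, a threshold on the data queue is shown to be delay-optimal for a transmitter with harvested and reliable energy. The delay-power tradeoff of a buffered link is characterized through threshold policies in \cite{chen}. Convexity and submodularity of the value function of an EH sensor are studied in \cite{sharma}, and age-optimal thresholds for a finite battery in \cite{bacinoglu}. In these models, the controller does not choose between receiving data and receiving energy.

We use several standard tools: linearization of a ratio objective \cite{dinkelbach}, verification through an average-cost optimality inequality \cite{puterman}, and reversal of the increments of a random walk \cite[Ch.~XII]{feller}. Indexing a state by the price at which two actions tie goes back to Gittins and Whittle; see \cite{whittle}. Duality of Markov processes with respect to a function is also classical \cite{siegmund,jansen}. The step that is new, to our knowledge, is a self-duality of the relay's battery with respect to the renewal function of the harvests. It produces the value function explicitly, without any convexity argument.

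Section~\ref{sec:model} describes the model. Section~\ref{sec:delay} derives the delay-optimal policy, and Section~\ref{sec:trade} the delay-throughput tradeoff. Section~\ref{sec:large} treats large harvests. Section~\ref{sec:num} gives a numerical check, and Section~\ref{sec:con} concludes. Table~\ref{tab:not} lists the main symbols.

\begin{table}[!t]
\centering
\caption{Notation}
\label{tab:not}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\ \hline
$p$, $r$ & Detection probabilities of the S-D and R-D links\\
$a$ & $1-p$\\
$N$, $K$ & Battery size, energy per transmission\\
$\Gamma$, $\mu$, $b$ & Harvest in an EH slot, its mean, its largest value\\
$\lambda$, $\qb$, $\tau$ & Relay throughput, mean relay backlog, delay\\
$\pi(\ell,\beta)$ & Threshold policy\\
$Q$, $d$ & Battery kernel and mean EH time of one packet\\
$J(x)$ & Index of battery level $x$\\ \hline
\end{tabular}
\end{table}

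\section{System Model}\label{sec:model}
\subsection{Network scenario}
A saturated source S sends packets to a destination D with the help of a relay R. At the start of slot $t$, the relay holds $q_t$ packets and $e_t\in\mathcal E=\{0,\dots,N\}$ energy units. We write $s_t=(q_t,e_t)$ and take $q_0=0$, with $e_0$ arbitrary. Each slot consists of two equal subslots.

\emph{First subslot}: The source transmits, and D detects the packet with probability $p\in(0,1)$. In the DD mode, the relay admits the packet if D has missed it, which happens with probability $a=1-p$. In the EH mode, the relay admits nothing, and its battery level moves from $e$ to $\min\{e+\Gamma,N\}$.

\emph{Second subslot}: If the relay has a packet and at least $K$ units, it spends $K$ units on a transmission attempt. The attempt delivers the packet with probability $r\in(0,1]$. After a failure, the packet stays in the buffer.

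All harvests and channel outcomes are independent. The harvests are copies of a nonnegative integer random variable $\Gamma$ with $\Pr(\Gamma>0)>0$. Let $\mu=\E\Gamma$, and let $b$ be the supremum of the support of $\Gamma$. Both may be infinite. Unless stated otherwise, we assume only that $N\ge K\ge1$.

If $q_t\ge1$, then in the preceding subslot the relay either transmitted or had fewer than $K$ units. Hence
\begin{equation}\label{eq:reach}
q_t\ge1\ \text{ and }\ N\ge2K\quad\Longrightarrow\quad e_t\le N-K .
\end{equation}

\subsection{Mode selection and the service of a packet}
A \emph{policy} selects the mode at the start of each slot. It may use the whole past and may randomize. For $\ell\in\mathcal E$ and $\beta\in[0,1]$, the \emph{threshold policy} $\pi(\ell,\beta)$ selects DD in the states $(0,e)$ with $e>\ell$, selects DD with probability $\beta$ in $(0,\ell)$, and selects EH otherwise. It never holds more than one packet. We write $\pi(\ell)=\pi(\ell,1)$, and $\pi(N+1)$ for the non-cooperation policy, which always selects EH. Thus $\pi(\ell,0)=\pi(\ell+1)$.

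Suppose that, in the middle of a slot, the relay holds one packet and $x$ units, and that it selects EH until the packet is delivered. Let $d(x)$ be the mean number of these EH slots. Let $Q(x,y)$ be the probability that $y$ units remain just after the delivery. The matrix $Q$ is stochastic, and $Q(x,y)=0$ for $y>N-K$.

Let $S_n$ be the sum of $n$ independent harvests, and put
\[
\nu(y)=\min\{n\ge0:S_n\ge y\},\qquad \phi(y)=\E\nu(y).
\]
The renewal function $\phi$ is finite, vanishes for $y\le0$, and satisfies
\begin{equation}\label{eq:ren}
\phi(y)-\E\phi(y-\Gamma)=\ind{y>0}.
\end{equation}
Each failed attempt is followed by one EH slot. Each attempt may also have to wait for energy, for a mean time of at most $\phi(K)$. Therefore $d(x)\le d_{\max}:=(1-r+\phi(K))/r$. From a full battery, the first $\lfloor N/K\rfloor$ attempts never wait, so
\begin{equation}\label{eq:dN}
0\le d(N)-\frac{1-r}{r}\le\frac{\phi(K)}{r}(1-r)^{\lfloor N/K\rfloor}.
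\end{equation}

\subsection{Throughput and average transmission delay}
Let $A_t$ be the indicator of an admission in slot $t$. Let $n\lambda_n$ be the expected number of packets that the relay delivers in the first $n$ slots, so that the total throughput is $p+\lambda_n$. As in \cite[Sec.~IV-B]{maz}, an admitted packet is counted for half of its first slot:
\[
\qb_n=\frac1n\sum_{t=0}^{n-1}\E\Big[q_t+\frac{A_t}{2}\Big].
\]
The delay metric of \cite{maz}, which comes from Little's law, is
\begin{equation}\label{eq:tau}
\tau=\liminf_{n\to\infty}\frac{1+\qb_n}{p+\lambda_n}.
\end{equation}
We use the lower limit so that our lower bounds cover every policy. Under a threshold policy, the state is a finite Markov chain, and $\lambda_n$ and $\qb_n$ have limits $\lambda$ and $\qb$. Let $\tau^*$ be the infimum of $\tau$ over all policies. Since $\lambda_n\le a$, every policy has $\tau\ge1$. Non-cooperation has $\tau=1/p$.

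\section{Delay-Optimal Dynamic Policy}\label{sec:delay}
We first define the index. Two lemmas then turn it into bounds that hold for all policies, and the optimal policy follows.

\subsection{The index}
Let $(Y_j)$ be the Markov chain with kernel $Q$ and $Y_0=N$. It describes a \emph{test run}, in which the relay starts with a full battery and serves packets one after another without recharging between them. For $x\in\mathcal E$, stop the run at
\[
\sigma_x=\min\{j\ge1:Y_j\ge N-x\}.
\]
Define, with values in $[0,\infty]$,
\begin{align}
\theta_x&=\E\sigma_x-1,\qquad
T_x=\frac12+\frac{\theta_x}{a}+\E\sum_{j=0}^{\sigma_x-1}d(Y_j),\nonumber\\
J(x)&=\theta_x+p\,T_x .\label{eq:index}
\end{align}
Here $\theta_x$ is the mean number of packets after the first, and $T_x$ is the mean duration of the run, measured from the first admission. In particular, $\theta_N=0$, and $T_N=\frac12+d(N)$ is the mean time spent at the relay by a packet that finds a full battery.

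Since $\sigma_x$ is nonincreasing in $x$, so is $J$. Since $Y_j\le N-K$ for $j\ge1$, we have $J(x)=\infty$ for $x<K$. Moreover,
\begin{equation}\label{eq:Jb}
J(N)+\theta_x\le J(x)\le J(N)+C_1\theta_x ,
\end{equation}
where $C_1=1+p(d_{\max}+1/a)$ does not depend on $N$.

\subsection{Self-duality and lower bounds}
For $x,k\in\mathcal E$, put $\Psi(x,k)=\phi(N-x-k)$. For a function $f$ on $\mathcal E$, put $Pf(x)=\E f(\min\{x+\Gamma,N\})$. Because $\phi$ vanishes on the nonpositive integers, $\Psi(x,N)=0$ and
\begin{equation}\label{eq:PPsi}
\big(P\Psi(\cdot,k)\big)(x)=\E\phi(N-x-k-\Gamma).
\end{equation}

\begin{lemma}\label{le:dual}
For all $x,k\in\mathcal E$,
\begin{equation}\label{eq:dual}
d(x)+(Q\Psi)(x,k)=d(k)+(Q\Psi)(k,x).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For a matrix $X$ indexed by $\mathcal E\times\mathcal E$, define
\begin{align*}
(\mathcal HX)(x,k)&=1+\E X(\min\{x+\Gamma,N\},k),\\
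(\mathcal AX)(x,k)&=\E\big[\nu+X(\min\{x+S_\nu,N\}-K,k)\big],
\end{align*}
where $\nu=\nu(K-x)$. The operator $\mathcal H$ describes one EH slot. The operator $\mathcal A$ describes waiting for $K$ units and then spending them. The number of attempts for a packet is geometric and independent of the harvests. Thus the left side of \eqref{eq:dual} is the $(x,k)$ entry of
\[
\sum_{m\ge1}r(1-r)^{m-1}\,\mathcal A(\mathcal H\mathcal A)^{m-1}\Psi .
\]
We show that every term is a symmetric matrix.

The matrix $\mathcal H\Psi$ is symmetric by \eqref{eq:PPsi}. For $\mathcal A\Psi$, note that
\begin{multline*}
N-k-\big(\min\{x+S_\nu,N\}-K\big)\\
=\max\{K-k,\ N+K-x-k-S_\nu\}.
\end{multline*}
By the strong Markov property, $(\mathcal A\Psi)(x,k)=\E\zeta$, where $\zeta$ is the first $n\ge\nu$ at which $S_n-S_\nu$ is at least this maximum. Harvests are nonnegative. Hence $\zeta\le n$ if and only if $S_n\ge N+K-x-k$ and
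\[
S_j\ge K-x,\quad S_n-S_j\ge K-k\quad\text{for some }0\le j\le n .
\]
Reversing the order of the first $n$ harvests preserves their joint law and exchanges $x$ and $k$ in this event. So $\mathcal A\Psi$ is symmetric.

Let $\mathcal H'$ and $\mathcal A'$ be the same operators acting on the second argument. Since $\Psi$ is symmetric, we have proved $\mathcal H\Psi=\mathcal H'\Psi$ and $\mathcal A\Psi=\mathcal A'\Psi$. An unprimed operator has the form $X\mapsto f\mathbf 1^\top+\Phi X$, and a primed one the form $X\mapsto\mathbf 1f^\top+X\Phi^\top$, with $\Phi$ stochastic. So each unprimed operator commutes with each primed one. By induction on $j$,
\[
\mathcal F_1\cdots\mathcal F_j\Psi=\mathcal F_j'\cdots\mathcal F_1'\Psi
\quad\text{for all }\mathcal F_i\in\{\mathcal H,\mathcal A\}.
\]
The word $\mathcal A(\mathcal H\mathcal A)^{m-1}$ is a palindrome. For this word, the right side is therefore the transpose of the left side.
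\end{IEEEproof}

Let $\delta_N$ be the unit mass at $N$. Call a pair $(u,v)$ of finite nonnegative row vectors on $\mathcal E$ \emph{balanced} if
\begin{equation}\label{eq:bal}
(\delta_N+u)Q=u+v .
\end{equation}
Its parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\theta=\sum_ku(k),\qquad \kappa=d(N)+\sum_ku(k)d(k),\\
T=\tfrac12+\theta/a+\kappa .
\end{gathered}
\end{equation}
The pair \emph{fits} $\ell\in\{0,\dots,N+1\}$ if $u(k)=0$ for $k>N-\ell$ and $v(k)=0$ for $k<N-\ell$.

The test run provides such pairs. If $\theta_x<\infty$, let
\[
u_x(k)=\E\sum_{j=1}^{\sigma_x-1}\ind{Y_j=k},\qquad v_x(k)=\Pr(Y_{\sigma_x}=k).
\]
By the Markov property, $(u_x,v_x)$ is balanced. It has $\theta=\theta_x$ and $T=T_x$. Since $u_x$ is supported on $\{k<N-x\}$ and $v_x$ on $\{k\ge N-x\}$, it fits both $x$ and $x+1$.

For a balanced pair, put $g(e)=\sum_{k<N-e}(u(k)+v(k))$. Define the \emph{slack} of a state $(q,e)$ and a mode by
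\begin{equation}\label{eq:slack}
\Delta=\begin{cases}
\sum_{k\ge N-e}u(k), & q=0,\ \text{EH},\\
a\sum_k v(k)\Psi(e,k), & q=0,\ \text{DD},\\
q-1, & q\ge1,\ \text{EH},\\
q-1+g(e)-(\theta-a)^+, & q\ge1,\ \text{DD}.
\end{cases}
\end{equation}
Let $\Delta_t$ be the slack in slot $t$.

\begin{lemma}\label{le:ver}
For each balanced pair there is a constant $C$ such that, for every policy and every $n\ge1$,
\begin{equation}\label{eq:ver}
\qb_n-T\lambda_n+\theta\ \ge\ \frac1n\sum_{t=0}^{n-1}\E\Delta_t-\frac Cn .
\end{equation}
Under a threshold policy, the two sides have the same limit. In addition:
\begin{enumerate}
\item[(i)] If the pair fits $\ell$, then $\pi(\ell)$ has $\qb=T\lambda-\theta$. If it fits both $\ell$ and $\ell+1$, the same holds for every $\pi(\ell,\beta)$.
\item[(ii)] Suppose that $\theta\le a$, or that $N\ge2K$ and $u(k)=0$ for all $k\ge K$. Then every policy has $\Delta_t\ge0$, and hence $\qb_n\ge T\lambda_n-\theta-C/n$.
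\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Define
\begin{gather*}
h(e)=\sum_ku(k)\Psi(e,k),\qquad U=(1+\theta)d+Qh,\\
W=1+\theta+PU .
\end{gather*}
Conditioning on the first step in the definitions of $d$ and $Q$ gives
\begin{equation}\label{eq:first}
U(e)=\begin{cases}W(e),&e<K,\\ r\,h(e-K)+(1-r)W(e-K),&e\ge K.\end{cases}
\end{equation}
Multiply \eqref{eq:dual} by $(\delta_N+u)(k)$ and sum over $k$. By \eqref{eq:bal} and $\Psi(\cdot,N)=0$, this yields
\begin{equation}\label{eq:key}
U(e)=\kappa+h(e)+\sum_kv(k)\Psi(e,k).
\end{equation}
From \eqref{eq:ren}, \eqref{eq:PPsi} and \eqref{eq:key},
\begin{equation}\label{eq:L}
(h-Ph)(e)=\sum_{k<N-e}u(k),\qquad U-PU=g .
\end{equation}
Put $\rho=\kappa+\min\{1,\theta/a\}$. Then $\rho\le T$, and \eqref{eq:key} and \eqref{eq:L} give
\begin{equation}\label{eq:W}
W\ge1+\theta+\kappa+Ph\ge1+\kappa+h\ge\rho+h .
\end{equation}

We use a potential $V$ at the start of a slot and a potential $\widetilde V$ in its middle. Let $V(0,e)=\widetilde V(0,e)=h(e)$, and for $q\ge1$ let
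\begin{align*}
V(q,e)&=W(e)+(q-1)\rho,\\
\widetilde V(q,e)&=U(e)+(q-1)\rho .
\end{align*}
Write $\tilde s_t$ for the state in the middle of slot $t$.

\emph{First subslot}: Condition on the past and on the selected mode, with $s_t=(q,e)$. Since $\theta+a(\frac12-T)=-a\kappa$, the mean of
\[
\theta+q_t+(\tfrac12-T)A_t+\widetilde V(\tilde s_t)-V(s_t)
\]
in the four cases of \eqref{eq:slack} is, respectively,
\begin{gather*}
\theta-(h-Ph)(e),\qquad a\big(U(e)-h(e)-\kappa\big),\qquad q-1,\\
q-1-\theta+a(\rho-\kappa)+(U-PU)(e).
\end{gather*}
By \eqref{eq:key} and \eqref{eq:L}, this mean equals $\Delta_t$ in each case.

\emph{Second subslot}: Condition on the past up to $\tilde s_t=(q,e)$. By \eqref{eq:first}, the mean of $V(s_{t+1})-\widetilde V(\tilde s_t)$ is zero if $q\le1$ or $e<K$. Otherwise it equals $r\,(W(e-K)-h(e-K)-\rho)$, which is nonnegative by \eqref{eq:W}.

Now sum over $t<n$. The expected number of admissions is $n\lambda_n+\E q_n$, so
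\begin{multline*}
n(\qb_n-T\lambda_n+\theta)\\
\ge\sum_{t<n}\E\Delta_t+V(s_0)+\E\big[Tq_n-V(s_n)\big].
\end{multline*}
The function $Tq-V(q,e)$ is bounded below because $\rho\le T$. This proves \eqref{eq:ver}. A threshold policy holds at most one packet, so for it the last display is an equality with bounded boundary terms.

If the pair fits $\ell$, the slack vanishes for EH in $(0,e)$ with $e<\ell$, for DD in $(0,e)$ with $e\ge\ell$, and for EH in $(1,e)$. This gives (i). For (ii), only the last case of \eqref{eq:slack} needs checking. It is nonnegative if $\theta\le a$. Under the other hypothesis, \eqref{eq:reach} gives $N-e\ge K$, and hence $g(e)\ge\theta$.
\end{IEEEproof}

\subsection{The optimal threshold}
We can now solve the delay minimization problem.

\begin{theorem}\label{th:main}
Let $N\ge K\ge1$, and let $\Gamma$ have any distribution on the nonnegative integers with $\Pr(\Gamma>0)>0$. The following statements hold for every initial battery level, with optimality taken over all policies.
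\begin{enumerate}
\item[(a)] If $pT_N\ge1$, non-cooperation is delay-optimal.
\item[(b)] If $pT_N<1$, then $\tau^*<1/p$, and $\pi(\ell^*)$ is delay-optimal for
\begin{equation}\label{eq:lstar}
\ell^*=\min\{x\in\mathcal E:J(x)\le1\}.
\end{equation}
If also $J(\ell^*-1)<\infty$, then
\begin{equation}\label{eq:taustar}
\tau^*=T_{\ell^*}+\frac{1-J(\ell^*)}{J(\ell^*-1)-J(\ell^*)}\,(T_{\ell^*-1}-T_{\ell^*}).
\end{equation}
\item[(c)] If $pT_N<1$ and $b\le K$, then $\pi(\max\{\ell^*,N-b+1\})$ is delay-optimal.
\end{enumerate}
In the boundary case $pT_N=1$, the policy $\pi(\ell^*)$ is delay-optimal as well.
\end{theorem}
\begin{IEEEproof}
(a) The pair $(u_N,v_N)$ has $\theta=0$. By Lemma~\ref{le:ver}(ii), every policy satisfies
\[
1+\qb_n\ge1+T_N\lambda_n-C/n\ge(p+\lambda_n)/p-C/n .
\]
Thus $\tau\ge1/p$.

For the other statements, call a balanced pair \emph{critical} if $\theta+pT=1$. We claim that if a critical pair fits $\ell$, then $\pi(\ell)$ is delay-optimal and $\tau^*=T$. By Lemma~\ref{le:ver}(i), the policy $\pi(\ell)$ has
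\[
1+\qb=1-\theta+T\lambda=T(p+\lambda),
\]
so its delay is $T$. Every delay is at least $1$. Hence $T\ge1$ and $\theta=1-pT\le a$. Lemma~\ref{le:ver}(ii) now gives $1+\qb_n\ge T(p+\lambda_n)-C/n$ for every policy, which proves the claim.

Suppose that $J(\ell)\le1$. We construct a critical pair that fits $\ell$ in two cases.

\emph{Case 1: $1<J(\ell-1)<\infty$.} The pairs $(u_\ell,v_\ell)$ and $(u_{\ell-1},v_{\ell-1})$ both fit $\ell$. Their convex combinations are balanced and fit $\ell$, and the parameters \eqref{eq:par} are affine in $u$. So one of these combinations is critical.

\emph{Case 2: $Q$ has a nonempty closed set inside $\{0,\dots,N-\ell\}$.} Let $m$ be a stationary distribution of $Q$ on that set. For $c\ge0$, the pair $(u_\ell+cm,v_\ell)$ is balanced and fits $\ell$. As $c$ grows, $\theta+pT$ increases continuously from $J(\ell)$ to infinity. So one of these pairs is critical.

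(b) Suppose that $J(N)=pT_N\le1$. Then $\ell^*$ exists and is at least $K$. If $J(\ell^*-1)<\infty$, Case~1 applies and gives \eqref{eq:taustar}. Otherwise $\E\sigma_{\ell^*-1}=\infty$ by \eqref{eq:Jb}. Since the chain is finite, some states in $\{0,\dots,N-\ell^*\}$ then cannot reach the complement of this set. These states form a closed set, and Case~2 applies. In both cases $\pi(\ell^*)$ is delay-optimal. If $pT_N<1$, a critical pair must have $u\ne0$, so $\tau^*=(1-\theta)/p<1/p$.

(c) Let $b\le K$. If the battery is below $b$ after an attempt, the relay must harvest before the next attempt. That attempt is made at a level of at most $K-1+b$, and it leaves at most $b-1$ units. The same applies to the first attempt for a packet that starts below $b$. Thus $\{0,\dots,b-1\}$ is closed for $Q$. If $\ell^*<N-b+1$, then $J(N-b+1)\le1$, and Case~2 applies with $\ell=N-b+1$. Otherwise the statement is (b).
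\end{IEEEproof}

\begin{remark}
The condition $pT_N<1$ is the cooperation condition of \cite{maz}, where $T_N$ is denoted by $t_N$. Part (c) therefore proves \cite[Conj.~1]{maz}, with $\beta=1$. For $b=1$, it reduces to \cite[Prop.~3]{maz}.
\end{remark}

\begin{remark}
Computing the index involves no optimization. Let $Q_x$ and $w_x$ be the restrictions of $Q$ and of its row $Q(N,\cdot)$ to $\{k<N-x\}$. Then $u_x=\sum_{j\ge0}w_xQ_x^j$, and $J(x)$ follows from \eqref{eq:par}. Since $J$ is monotone, bisection finds $\ell^*$.
\end{remark}

\section{Optimal Delay-Throughput Tradeoff}\label{sec:trade}
In this section we assume
\begin{equation}\label{eq:A}
b\le K,\quad N\ge2K,\quad\gcd(\{K\}\cup\operatorname{supp}\Gamma)=1,
\end{equation}
and we put $\ell_0=N-b+1$. The first two conditions are those of \cite{maz}. The third only fixes the unit of energy. Indeed, if the greatest common divisor is $g_0$, then $(q_t,\lfloor e_t/g_0\rfloor)$ follows the same model with $K/g_0$, $\Gamma/g_0$ and $\lfloor N/g_0\rfloor$ in place of $K$, $\Gamma$ and $N$.

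\subsection{Minimum delay at a given throughput}
We first recall the energy balance of \cite{maz}, in a form valid for any finite $b$. Let $O_n$ be the energy lost to overflow in the first $n$ slots. The expected number of DD slots is $(n\lambda_n+\E q_n)/a$, and the expected number of attempts is $n\lambda_n/r$. Conservation of energy gives
\begin{equation}\label{eq:energy}
\frac{\lambda_n}{\lambda_{\max}}=1-\frac{\E q_n}{an}-\frac{\E[O_n+e_n-e_0]}{\mu n},
\end{equation}
where $\lambda_{\max}=\big(\frac1a+\frac K{r\mu}\big)^{-1}$. Thus $\limsup\lambda_n\le\lambda_{\max}$. We call a policy \emph{throughput-optimal} if $\lambda_n\to\lambda_{\max}$. Under \eqref{eq:A}, the policy $\pi(\ell_0)$ harvests only at levels up to $N-b$, by \eqref{eq:reach}. It has no overflow and is throughput-optimal, as shown in \cite[Prop.~2]{maz}.

The next lemma is proved in Appendix~\ref{ap:acc}.

\begin{lemma}\label{le:acc}
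Assume \eqref{eq:A}.
\begin{enumerate}
\item[(i)] $\theta_{\ell_0}\le C_0\Pr(Y_1<b-1)$ for a finite $C_0$ that does not depend on $N$.
\item[(ii)] Under $\pi(\ell)$ with $\ell_0\le\ell\le N+1$, the state $(0,N)$ is accessible from every state. If $\ell>\ell_0$, then $\lambda<\lambda_{\max}$.
\end{enumerate}
\end{lemma}

By (i), $\theta_x$ and $T_x$ are finite for $x\ge\ell_0$. We may therefore define a convex function with at most $b$ linear pieces by
\[
F(\lambda)=\max_{\ell_0\le x\le N}\,(T_x\lambda-\theta_x).
\]

\begin{proposition}\label{pr:front}
Assume \eqref{eq:A}. There is a constant $C$ such that every policy satisfies $\qb_n\ge F(\lambda_n)-C/n$ for all $n$. Every $\pi(\ell,\beta)$ with $\ell_0\le\ell\le N$ satisfies $\qb=F(\lambda)$, and the relay throughputs of these policies cover $[0,\lambda_{\max}]$. Consequently, for each $\lambda\in[0,\lambda_{\max}]$, the minimum delay among policies with $\lambda_n\to\lambda$ is
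\[
\frac{1+F(\lambda)}{p+\lambda}.
\]
\end{proposition}
\begin{IEEEproof}
For $x\ge\ell_0$, the vector $u_x$ is supported on $\{k<N-x\}$, and $N-x<K$. Lemma~\ref{le:ver}(ii), applied to each such $x$, gives the lower bound.

The pair $(u_\ell,v_\ell)$ fits $\ell$ and $\ell+1$. By Lemma~\ref{le:ver}(i), the policy $\pi(\ell,\beta)$ has $\qb=T_\ell\lambda-\theta_\ell\le F(\lambda)$. The lower bound forces equality.

By Lemma~\ref{le:acc}(ii), the chain of $\pi(\ell,\beta)$ has a single recurrent class for every $\beta\in[0,1]$. Its stationary distribution is therefore continuous in $\beta$, and so is $\lambda$. Since $\pi(\ell,0)=\pi(\ell+1)$, these policies form a continuous path from $\pi(\ell_0)$, with $\lambda=\lambda_{\max}$, to $\pi(N+1)$, with $\lambda=0$.
\end{IEEEproof}

\subsection{Policies that optimize both metrics}
The value of the index at $\ell_0$ decides whether the two objectives conflict.

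\begin{proposition}\label{pr:both}
Assume \eqref{eq:A}. Some policy is both delay-optimal and throughput-optimal if and only if $J(\ell_0)\le1$. In that case $\pi(\ell_0)$ is such a policy. As $N\to\infty$ with the other parameters fixed,
\begin{equation}\label{eq:Jlim}
J(\ell_0)=p\Big(\frac1r-\frac12\Big)+O\big((1-r)^{N/K}\big).
\end{equation}
Hence, if $p(1/r-1/2)<1$, the policy $\pi(\ell_0)$ is exactly optimal for both metrics for all large $N$. Otherwise non-cooperation is delay-optimal for every $N$.
\end{proposition}
\begin{IEEEproof}
If $J(\ell_0)\le1$, Case~2 in the proof of Theorem~\ref{th:main} applies with the closed set $\{0,\dots,b-1\}$. So the throughput-optimal policy $\pi(\ell_0)$ is delay-optimal.

By Lemma~\ref{le:ver}(i), each of $\pi(\ell_0)$ and $\pi(\ell_0+1)$ satisfies
\begin{equation}\label{eq:line}
\tau=T_{\ell_0}+\frac{1-J(\ell_0)}{p+\lambda}
\end{equation}
with its own $\lambda$. If $J(\ell_0)>1$, the right side is strictly increasing in $\lambda$. By Lemma~\ref{le:acc}(ii), $\pi(\ell_0+1)$ then has a strictly smaller delay than $\pi(\ell_0)$. By Proposition~\ref{pr:front}, no throughput-optimal policy has a smaller delay than $\pi(\ell_0)$. So none of them is delay-optimal.

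If the first packet of the test run needs at most $\lfloor N/K\rfloor-1$ attempts, then $Y_1\ge K$. Thus $\Pr(Y_1<b-1)\le(1-r)^{\lfloor N/K\rfloor-1}$. Lemma~\ref{le:acc}(i), \eqref{eq:dN} and \eqref{eq:Jb} now give \eqref{eq:Jlim}. The last statement follows from $T_N\ge1/r-1/2$ and Theorem~\ref{th:main}(a).
\end{IEEEproof}

\section{Harvests Larger than the Transmission Energy}\label{sec:large}
Parts (a) and (b) of Theorem~\ref{th:main} allow $b>K$. We now show that the condition $b\le K$ cannot be dropped from Proposition~\ref{pr:front} or from Theorem~\ref{th:main}(c).

\begin{proposition}\label{pr:fail}
Let $K<b<\infty$, $N\ge K+b-1$ and $1-p<r<1$. Then a throughput-optimal policy exists, but every $\pi(\ell,\beta)$ has $\lambda<\lambda_{\max}$.
\end{proposition}
\begin{IEEEproof}
Select DD exactly when $e_t\ge K$, whatever the backlog. No overflow occurs. In a DD slot the backlog moves from $q$ to $(q+\eta)^+$, where the increments $\eta$ are i.i.d.\ with mean $a-r<0$. In an EH slot it cannot grow. By the strong law of large numbers, $q_n/n\to0$ almost surely. Since $q_n\le n$, also $\E q_n=o(n)$, and \eqref{eq:energy} gives $\lambda_n\to\lambda_{\max}$.

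Non-cooperation has $\lambda=0$. Under any other threshold policy, an admission can be reached from every state. Repeated failures together with harvests of size $b>K$ then cause an overflow. The chain is finite, so overflows have a positive long-run rate, and \eqref{eq:energy} gives $\lambda<\lambda_{\max}$.
\end{IEEEproof}

The next result is proved in Appendix~\ref{ap:frac}. It applies however rarely a harvest exceeds $K$.

\begin{proposition}\label{pr:frac}
Suppose that $K<b<\infty$, $\Pr(\Gamma<K)>0$, $r<1$, $(1-r)\mu<K$ and $p(1/r-1/2)<1$. Let $\omega_1$ and $\omega_2$ be the unique positive roots of
\begin{align*}
(1-r)\,\E e^{\omega_1(K-\Gamma)}&=1,\\
e^{-\omega_2K}\big(r+(1-r)\,\E e^{\omega_2\Gamma}\big)&=1 .
\end{align*}
Then, as $N\to\infty$ with the other parameters fixed,
\[
\ell^*=\frac{\omega_2}{\omega_1+\omega_2}\,N+O(1).
\]
For all large $N$, no $\pi(\ell,\beta)$ with $\ell\ge\ell^*+2K$ is delay-optimal.
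\end{proposition}

\section{Numerical Results}\label{sec:num}
As a consistency check, we compare the index with the numerical search in \cite[Table~IV]{maz}. There $p=0.3$, $N=45$, $K=15$, and $\Gamma$ is uniform on $\{0,\dots,7\}$. Our figures are approximate, and no proof depends on them.

We replace the law of the overshoot $S_{\nu(y)}-y$ by its renewal limit, which gives mass $(7-k)/28$ to $k\in\{0,\dots,6\}$. For $x,k\le6$, this gives
\begin{gather*}
Q(x,k)\approx\frac{7-k}{28},\qquad d(x)\approx\frac{15/r+2-x}{3.5},\\
Q(45,k)\approx(1-r)^3\,\frac{7-k}{28}+r(1-r)^2\,\frac{k+1}{64},\\
d(45)\approx r(1-r)+2r(1-r)^2+(1-r)^3\,\frac{15/r+2}{3.5}.
\end{gather*}
Table~\ref{tab:num} shows the results. The delays come from \eqref{eq:taustar}, except in the last row, which uses \eqref{eq:line}. All six thresholds agree with those of \cite{maz}, and the delays agree to within $10^{-3}$.

\begin{table}[!t]
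\centering
\caption{The Index Rule (Approximate Evaluation) and the Search in \cite{maz}}
\label{tab:num}
\begin{tabular}{|c||c|c|c|c||c|c|}
\hline
 & \multicolumn{4}{c||}{Index rule} & \multicolumn{2}{c|}{\cite{maz}}\\ \hline
$r$ & $\ell^*$ & $J(\ell^*)$ & $J(\ell^*-1)$ & $\tau^*$ & $e_{th}$ & $\tau$\\ \hline
0.45 & 45 & 0.81 & 1.07 & 3.191 & 45 & 3.1912\\
0.5 & 44 & 0.83 & 1.14 & 3.046 & 44 & 3.0459\\
0.6 & 42 & 0.94 & 1.53 & 2.812 & 42 & 2.8119\\
0.7 & 41 & 0.79 & 1.50 & 2.633 & 41 & 2.6333\\
0.8 & 40 & 0.65 & 1.78 & 2.494 & 40 & 2.4942\\
0.9 & 39 & 0.50 & $\infty$ & 2.383 & 39 & 2.3825\\ \hline
\end{tabular}
\end{table}

To illustrate Proposition~\ref{pr:frac}, take $K=1$, $r=1/2$ and $p<2/3$, and let $\Gamma$ be $0$ or $2$ with equal probabilities. Then $\omega_1=\ln(2+\sqrt3)$ and $\omega_2=\ln3$, so $\ell^*/N$ tends to about $0.455$. With a large battery, the relay should start decoding before the battery is half full.

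\section{Conclusion}\label{sec:con}
For i.i.d.\ integer-valued harvests and any battery that can pay for one transmission, a deterministic threshold policy minimizes the delay of the wireless-powered relay. The threshold is read off from a monotone index defined by an uncontrolled test run. When $b\le K$ and $N\ge2K$, the same construction gives the whole delay-throughput tradeoff and decides when the two metrics can be optimized together. We have not determined the full tradeoff for $b>K$, where reaching the maximum throughput can require leaving the threshold family. Correlated harvests also remain open.

\appendices
\section{Proof of Lemma~\ref{le:acc}}\label{ap:acc}
By \eqref{eq:A}, the support of $\Gamma$ generates the integers modulo $K$. So every residue modulo $K$ is the sum of a finite sequence of harvests that has positive probability.

(i) The set $\{0,\dots,b-1\}$ is closed for $Q$, as shown in the proof of Theorem~\ref{th:main}(c). A run started in this set harvests only at levels below $K$, so no overflow occurs. The restriction of $Q$ to the set is therefore independent of $N$.

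Start from $k\le b-1$, and let every attempt succeed. Let the first harvests have a sum congruent to $-k-1$ modulo $K$. The next harvest then begins at a level in $\{0,\dots,K-1\}$ that is congruent to $-1$, that is, at $K-1$. If this harvest equals $b$, the next delivery leaves $b-1$ units. Thus $b-1$ is accessible from every state of the set. Let $C_0$ be the largest mean hitting time of $b-1$ from these states. Since $N-\ell_0=b-1$, conditioning on $Y_1$ proves (i).

(ii) The case $\ell=N+1$ is clear. Let $\ell_0\le\ell\le N$, and note that $\ell>K$. From any state, the chain can reach some $(0,e)$ with $e\ge\ell$. From then on, let every DD slot admit a packet that is delivered at once. All later EH slots begin at levels in $\{\ell-K,\dots,\ell-1\}$.

Let the next harvests have a sum congruent to $\ell-1-e$ modulo $K$. If one of them overflows, the chain reaches $(0,N)$ with an overflow. Otherwise the following EH slot begins at level $\ell-1$. A harvest of size $b$ then leads to $(0,N)$, with an overflow if $\ell>\ell_0$.

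So $(0,N)$ is always accessible. If $\ell>\ell_0$, an overflow is also accessible from every state. Overflows then have a positive long-run rate, and \eqref{eq:energy} gives $\lambda<\lambda_{\max}$.

\section{Proof of Proposition~\ref{pr:frac}}\label{ap:frac}
The left sides of the two defining equations are strictly convex in $\omega_1$ and $\omega_2$, and both tend to infinity. At zero, the first equals $1-r<1$. The second equals $1$ and has derivative $-\varepsilon$, where $\varepsilon=K-(1-r)\mu>0$. So both positive roots exist and are unique.

Let $b\le x\le N-b$ and $z=N-x$. We write $\asymp$ for equality up to positive factors that do not depend on $x$ or $N$. The first two steps show that
\begin{equation}\label{eq:asym}
\theta_x\asymp e^{\omega_2(N-x)-\omega_1x}.
\end{equation}
Let $L_j$ be the battery level just after the $j$th attempt of the test run, so that $L_1=N-K$. The outcome of attempt $j$ is independent of $L_j$ and of the earlier history.

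\emph{Step 1: $\Pr(Y_1<z)\asymp e^{-\omega_1x}$.} Let $M$ be the number of attempts for the first packet. Let $\Gamma_i$ be the harvest in the slot after its $i$th failure, extended to an i.i.d.\ sequence independent of $M$. Put $\Sigma_j=\sum_{i\le j}(K-\Gamma_i)$, and for $y\ge0$ put
\[
f(y)=\Pr(\Sigma_j>y\text{ for some }j<M).
\]
The process $e^{\omega_1\Sigma_j}\ind{M>j}$ is a martingale that starts at $1$ and eventually vanishes. Stopped when $\Sigma_j$ first exceeds $y$, it is bounded by $e^{\omega_1(y+K)}$. Optional stopping gives
\[
e^{-\omega_1(y+K)}\le f(y)\le e^{-\omega_1y}.
\]

If $j<M$ and $L_1,\dots,L_j\ge z$, then none of the first $j+1$ attempts waits for energy, because $z>K$. In that case $L_{j+1}\le N-K-\Sigma_j$. So, with probability at least $f(x-K)$, some attempt for the first packet leaves fewer than $z$ units. The first such attempt leaves at least $z-K$ units and succeeds with probability $r$. Hence
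\begin{equation}\label{eq:low}
\Pr(z-K\le Y_1<z)\ge r f(x-K).
\end{equation}

Conversely, $L_{j+1}\ge\min\{L_j+\Gamma_j,N\}-K$ for $j<M$. Iterating this bound gives
\[
N-K-Y_1\le\max_{0\le i<M}(\Sigma_{M-1}-\Sigma_i).
\]
Since $M$ is memoryless, a union bound over $i$ yields
\[
\Pr(Y_1<z)\le\sum_{i\ge0}(1-r)^if(x-K)=\frac{f(x-K)}r .
\]

\emph{Step 2: $\E[\sigma_x-1\mid Y_1]\asymp e^{\omega_2z}$ on $\{Y_1<z\}$.} Put $\xi_j=-K$ if attempt $j$ succeeds. Otherwise put $\xi_j=\Gamma-K$, where $\Gamma$ is the harvest in the next slot. These increments are i.i.d., with $\E\xi_j=-\varepsilon$ and $\E e^{\omega_2\xi_j}=1$.

Suppose that $L_j<z$. Since $z\le N-b$, we have $L_{j+1}=L_j+\xi_j$ unless this sum is negative. If it is negative, call the step a \emph{stall}. At a stall, $L_j+\xi_j\in[-K,-1]$ and $L_{j+1}\in[0,b-1]$.

Start $(L_j)$ at a level $k<z$. Let $H$ be the number of steps until it reaches a level $\widehat L\ge z$, and let $B$ be the number of stalls among these steps. Failures with harvests of size $b$ raise the level, so $\E H<\infty$. Optional stopping gives
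\[
\E e^{\omega_2\widehat L}-e^{\omega_2k}
=\E\sum_{\text{stalls }j}\big(e^{\omega_2L_{j+1}}-e^{\omega_2(L_j+\xi_j)}\big).
\]
The left side lies between $(1-e^{-\omega_2})e^{\omega_2z}$ and $e^{\omega_2(z+b)}$. Each summand lies between $1-e^{-\omega_2}$ and $e^{\omega_2b}$. Thus $\E B\asymp e^{\omega_2z}$. By Wald's identity,
\[
0\le\E\widehat L-k\le-\varepsilon\,\E H+(b+K)\,\E B .
\]
Together with $H\ge B$, this gives $\E H\asymp e^{\omega_2z}$, uniformly in $k<z$.

Given $Y_1<z$, let $G$ be the number of attempts that remain in the run. The first of them leaves fewer than $z$ units, because $z\ge b$. So $\E G\ge\min_{k<z}\E_kH$. For an upper bound, divide the attempts into blocks, each ending with an attempt that leaves at least $z$ units. A block has conditional mean length at most $1+\max_{k<z}\E_kH$, and its last attempt ends the run with probability $r$. So $\E G\le(1+\max_{k<z}\E_kH)/r$. Finally, $\sigma_x-1$ counts the successes among these $G$ attempts, so its conditional mean is $r\,\E G$. This proves Step~2, and with it \eqref{eq:asym}.

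\emph{Step 3: location of the threshold.} Put $x_N=\omega_2N/(\omega_1+\omega_2)$. By \eqref{eq:asym}, $\theta_x\asymp e^{(\omega_1+\omega_2)(x_N-x)}$. By \eqref{eq:dN}, $J(N)\to p(1/r-1/2)<1$. Hence, by \eqref{eq:Jb}, there is a constant $c$ such that
\[
J(\lceil x_N+c\rceil)\le1<J(\lfloor x_N-c\rfloor)
\]
for all large $N$. Since $J$ is monotone, $\ell^*=x_N+O(1)$.

\emph{Step 4: higher thresholds are not optimal.} For large $N$, we have $b\le\ell^*\le N-b$. The critical pair constructed for $\ell^*$ in Theorem~\ref{th:main} has $u\ge u_{\ell^*}$ in both cases. By \eqref{eq:low} with $x=\ell^*$, the vector $u$ has positive mass on $\{k\ge N-\ell^*-K\}$. So EH has positive slack in every state $(0,e)$ with $e\ge\ell^*+K$. All slacks of this pair are nonnegative.

Let $\ell\ge\ell^*+2K$. Under $\pi(\ell,\beta)$, a state $(0,e)$ with $e\ge\ell$ is accessible from every state. From there, immediate deliveries lead to an EH slot with an empty buffer and a level of at least $\ell-K\ge\ell^*+K$. The long-run mean slack is therefore positive. By Lemma~\ref{le:ver}, $1+\qb>\tau^*(p+\lambda)$, so $\pi(\ell,\beta)$ is not delay-optimal.

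\end{document}
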